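\documentclass[12pt]{amsart}
\usepackage{amssymb,amsfonts,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title[Multiple firing events in a neural field]{Size, volatility and spatial range of multiple firing events in a stochastic neural field model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies multiple firing events in the stochastic neural field model of Li and Xu. We take the population size and the firing threshold large and proportional, start from uniformly distributed membrane potentials, and let each neuron fire at most once. Under a condition on the synaptic gains, which the parameters of Li and Xu satisfy, we find the critical value $\theta_c$ of the ratio $\theta\ge1$ of inhibitory to excitatory delay. In one undriven population, a single spike causes an event of order one if $\theta<\theta_c$, and recruits almost all excitatory neurons with probability bounded below if $\theta\ge\theta_c$. As $\theta\uparrow\theta_c$ the event size grows like $\exp(\mathrm{const}/\sqrt{\theta_c-\theta})$ times a nondegenerate random variable, as long as this scale is small compared with the population. For an infinite population with suitably balanced drive, $\theta_c$ is also the exact limit of validity of the linear mean-field firing rate. We then turn to undriven arrays with weak coupling $\rho$. For large enough populations, the spike count correlation in an event decays exponentially with distance if $\theta\le\theta_c-C/\log^2\rho$. For infinite populations on $\ZZ$ or $\ZZ^2$, the event travels forever with positive probability once $\theta\ge\theta_c-1/(C\log^2\rho)$.
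\end{abstract}

\maketitle

\section{Introduction}

Networks of excitatory and inhibitory neurons often fire in volleys that involve only part of the population. These volleys are called {\it multiple firing events}, and they are thought to underlie the Gamma rhythm \cite{RY1,RY2,CY}. Recurrent excitation starts such an event and slower inhibition ends it, as in the PING mechanism \cite{BK}. Li, Chariker and Young \cite{LCY} introduced a Markov model in which the events emerge, and Li and Xu \cite{LX} coupled many local populations of this kind into a neural field.

Both papers prove ergodicity, but their findings on the events themselves rest on simulations and simplified models. The event size is extremely sensitive to the synaptic delays. It varies greatly from one event to the next. Events distort the mean-field firing rate, and their correlation decays within a few local populations. In \cite{LX} the size is modeled by a phenomenological ODE and its volatility by a stopped Galton--Watson process. Neither is derived from the network.

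The aim of this paper is to analyze multiple firing events in the network itself. We let the population size and the threshold $M$ grow proportionally, keeping connection probabilities, kick sizes and delays fixed. One spike is applied to uniformly distributed membrane potentials, and a neuron that has fired remains refractory. We assume two inequalities on the synaptic gains, which the parameters of \cite{LX} satisfy. The control parameter is the delay ratio $\theta=\tau_I/\tau_E\ge1$.

The first half of the paper concerns one population. We find an explicit critical ratio $\theta_c$. Without external drive, the event size is tight as $M\to\infty$ if $\theta<\theta_c$, while for $\theta\ge\theta_c$ almost all excitatory neurons fire with probability bounded below. The critical ratio is larger than the Hopf point of the linear rate equations. It is the point where their two eigenvalues collide. On approaching it, the event size diverges on the scale
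$$
A\sim\exp\big(\mathrm{const}/\sqrt{\theta_c-\theta}\big),
$$
faster than any power. While $A\ll M$, the size divided by $A$ converges to a nondegenerate random variable. It follows that events which are macroscopic, partial and volatile exist in arbitrarily large populations. For an infinite population with balanced drive, we also show that the linear mean-field firing rate is exact below $\theta_c$ and fails from $\theta_c$ on.

The second half answers, for a single undriven event, the question in \cite{LX} of how far the correlation can spread. Let $\rho$ be the relative strength of the nearest-neighbor coupling. If $\rho A$ is small, the event is exponentially localized, and for $M\ge CA$ its spike count correlation decays exponentially. For infinite populations on $\ZZ$ or $\ZZ^2$ there is also a second phase, in which the event can travel forever. For small $\rho$ we locate the change at a distance of order $1/\log^2\rho$ below $\theta_c$. Thus a very weak coupling can carry across the whole field an event that every single population would stop.

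The closest earlier work on the size of these events is by Zhang, Newhall, Zhou and Rangan \cite{ZNZR}, who approximate its law through a first-passage problem for the voltage distribution. Rigorous results on bursts in purely excitatory networks include \cite{DP,DIRT}, and an excitatory-inhibitory branching process is studied in \cite{CBM}. Two features of our results have precedents in other models. A collision of characteristic roots gives part of the stability boundary of a discrete-time Hawkes process with inhibition \cite{CMM}, and also the threshold of the birth-and-assassination process \cite{AK}. Essential singularities and inverse-square logarithmic shifts that come from half a period of a slow oscillation are known for fronts with a cutoff \cite{BD} and for predator-prey dynamics on trees \cite{Bor}. Our proofs do not use these results.

Our model has no monotonicity in the parameters and no independence between neurons. We use instead a pathwise comparison of the spike count with the running maximum of the mean voltage displacement. Since inhibition is slower than excitation, the displacement stays close to its running maximum until the event ends. Up to that moment the network obeys a linear equation with small errors.

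The paper is organized as follows. Section 2 describes the model and the critical ratio. Section 3 states and proves the results on the event size. Section 4 treats the mean-field firing rate, and Section 5 the spatial range. Section 6 is the conclusion. An elementary calculation is left to Appendix A.

\section{Stochastic model of a multiple firing event}

\subsection{Model description.}
We recall the model of \cite{LX}. Let $\Lambda\subset\ZZ^2$ contain the origin. We write $x\sim x'$ for nearest neighbors in $\Lambda$, and $|\cdot|$ for the $\ell^1$ norm on $\mathbb R^2$. Each site carries a local population of $N_E$ excitatory and $N_I$ inhibitory neurons. A membrane potential is an integer in $[-M_r,M)$, where $M_r\ge0$, or the refractory state $\mathcal R$. For $Q,Q'\in\{E,I\}$ the rules are as follows.

\begin{itemize}
\item A spike of type $Q'$ sends a kick to each type $Q$ neuron of its own population with probability $P_{QQ'}$. In a neighboring population the probability is $\rho P_{QE}$ if $Q'=E$ and $\eta\rho P_{QI}$ if $Q'=I$. Here $\rho\in(0,1]$ and $\eta\in[0,1]$. All these choices are independent.
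\item Each kick takes effect after an independent exponential delay of mean $\tau_{Q'}$. It moves the potential by $S_{QQ'}$, upward if $Q'=E$ and downward if $Q'=I$, but never below $-M_r$. A non-integer $S_{QQ'}$ is rounded at random to an adjacent integer, keeping its mean.
\item A neuron of type $Q$ receives external upward unit kicks at Poisson rate $\lambda^Q$.
\item A neuron whose potential reaches $M$ fires a spike and moves to $\mathcal R$.
\end{itemize}

We choose the time unit so that $\tau_E=1$ and $\tau_I=\theta$. As in the analysis of one event in \cite[Section 6.3]{LX}, a neuron stays at $\mathcal R$ after firing. The drive is $\lambda^E=\lambda^I=0$ for all results outside Section 4. Initially no kicks are pending, and the potentials are independent and uniform on $\{0,\dots,M-1\}$. At time $0$ one excitatory spike, the {\it seed}, is emitted in population $0$.

Let $K^x_Q(t)$ be the number of type $Q$ spikes in population $x$ during $[0,t]$, including the seed, and let $K^x=(K^x_E,K^x_I)$. We drop the index $x$ when $\Lambda=\{0\}$.

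We take $N_Q=\lfloor n_QM\rfloor$ with $n_E,n_I>0$ fixed. The {\it depth} $\ell_i$ of neuron $i$ is its initial distance from the threshold. We also allow $M=\infty$. In that case the numbers of type $Q$ neurons at the depths $1,2,\dots$ are independent Poisson variables of mean $n_Q$, and potentials are not bounded below. With infinitely many neurons the process is constructed one spike at a time. Our estimates hold up to the accumulation time of the spikes, and show that this time is infinite in every case considered.

\subsection{Common parameters and the critical ratio.}
Assume $P_{QQ'}>0$, $S_{QQ'}>0$ and $S_{EE}\ge1$. Define the synaptic gains
$$
a=n_EP_{EE}S_{EE},\quad b=n_EP_{EI}S_{EI},\quad c=n_IP_{IE}S_{IE},\quad d=n_IP_{II}S_{II}.
$$
Throughout the paper we assume
\begin{equation}\label{H}
a>1,\qquad (a+d)^2<4bc .
\end{equation}
The first inequality says that excitation alone is supercritical. The second says that inhibition can stop it when the two delays are equal. They imply $ad<bc$ and $\Delta:=bc-(a-1)(1+d)>0$. Put
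$$
\Omega_\eta=\begin{pmatrix}a&-\eta b\\ c&-\eta d\end{pmatrix},\quad
\Omega=\Omega_1,\quad
B=\begin{pmatrix}1&0\\0&1/\theta\end{pmatrix},\quad
J=B(\Omega-\Id).
$$
Then $\det J=\Delta/\theta$, and the eigenvalues of $J$ are
$$
\tfrac12\Big(a-1-\frac{1+d}{\theta}\Big)\pm\sqrt{\mathcal D},\qquad
\mathcal D=\Sigma^2-\frac{bc}{\theta},\qquad
\Sigma=\tfrac12\Big(a-1+\frac{1+d}{\theta}\Big).
$$
By \eqref{H}, $\mathcal D<0$ at $\theta=1$. For $\theta\ge1$ it is negative exactly when $\theta$ is less than
\begin{equation}\label{thetac}
\theta_c=\bigg(\frac{\sqrt{bc}+\sqrt\Delta}{a-1}\bigg)^2 .
\end{equation}
This exceeds the Hopf point $\theta_H=(1+d)/(a-1)$, at which the trace of $J$ changes sign.

Let $\gamma$ be the largest real part of an eigenvalue of $J$. For $1\le\theta<\theta_c$ write the eigenvalues as $\gamma\pm i\omega$ with $\omega>0$, and define the {\it amplification}
$$
A=A(\theta)=e^{\pi\gamma/\omega}.
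$$
At $\theta_c$ we have $\gamma=\sqrt{\Delta/\theta_c}$ and $\partial_\theta\mathcal D=\sqrt{bc\Delta}/\theta_c^2$. Hence
\begin{equation}\label{Aasym}
A=(1+o(1))\exp\bigg(\pi\Big(\frac{\Delta}{bc}\Big)^{1/4}\sqrt{\frac{\theta_c}{\theta_c-\theta}}\bigg)\qquad\text{as }\theta\uparrow\theta_c .
\end{equation}

The parameters of \cite[Section 2.2]{LX} give $(a,b,c,d)=(2.25,\,4.5,\,1,\,1.4)$ and $\eta=0.6$. They satisfy \eqref{H}, with $\theta_H=1.92$ and $\theta_c\approx7.17$. At $\theta=2,4,5,6$ the amplification is about $1.1,\ 7,\ 22,\ 160$.

Fix any $\bar\theta>\theta_c$ and any $\theta_1\in(\max\{1,\theta_H\},\theta_c)$. We always assume that $1\le\theta\le\bar\theta$ and that $M$ is sufficiently large or infinite. The letter $C$ denotes large positive constants that may change from line to line. Unless stated otherwise, they depend only on $n_Q$, $P_{QQ'}$, $S_{QQ'}$, $\lambda^Q$, $\theta_1$ and $\bar\theta$. In particular $A\ge1/C$, and $\gamma\ge1/C$ for $\theta\ge\theta_1$.

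For $\theta<\theta_c$ we have $e^{tJ}=e^{\gamma t}\big(\cos\omega t\,\Id+\omega^{-1}\sin\omega t\,(J-\gamma\Id)\big)$. From this formula and its analogues for real eigenvalues, we get for $t\ge0$
\begin{equation}\label{exp1}
|e^{tJ}|\le C(1+t)e^{\gamma t},\qquad |e^{-tJ}|\le C(1+t)e^{-\gamma t},
\end{equation}
where the second bound requires $\theta\le\theta_c$. For $\theta<\theta_c$ we also get
\begin{equation}\label{exp2}
e^{\pi J/\omega}=-A\,\Id,\qquad \sup_{0\le t\le\pi/\omega}|e^{tJ}|\le CA ,
\end{equation}
using $\omega^{-1}\sin\omega t\le\pi/\omega-t$.

\section{Event size in one population and proofs}

\subsection{Statement of results.}
The results of this section concern one undriven population.

\begin{thm}\label{threshold}
\begin{itemize}
\item[(a)] If $\theta<\theta_c$, then for all $s>0$, uniformly in $M\le\infty$,
$$
\PP\big[\,|K(\infty)|>sA\,\big]\le C\exp(-s^{1/3}/C).
$$
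\item[(b)] If $\theta\ge\theta_c$, then for all large finite $M$,
$$
\PP\big[\,K_E(\infty)\ge N_E-CM^{2/3}\,\big]\ge1/C .
$$
For $M=\infty$ we have $\PP[K_E(\infty)=\infty]\ge1/C$.
\end{itemize}
\end{thm}

The next theorem shows that $A$ is the true scale of the event and identifies its fluctuations. Define $X^x=(X^x_E,X^x_I)$ by
\begin{equation}\label{filter}
(X^x)'=B(K^x-X^x),\qquad X^x(0)=0 .
\end{equation}
Thus $X^x$ counts each spike by the expected fraction of its kicks that have taken effect. It is nondecreasing, and $0\le X^x\le K^x$ componentwise. We call the model with $\theta=\theta_c$ and $M=\infty$ the {\it critical system}.

\begin{thm}\label{law}
In the critical system the limit $z=\lim_{t\to\infty}e^{-tJ}X(t)$ exists almost surely. Let
$$
\alpha=(a,-b)z,\qquad\beta=(a,-b)(J-\gamma\Id)z,\qquad
Z=\frac{\beta}{\gamma}\,e^{-1-\gamma\alpha/\beta},
$$
with $Z=0$ when $\beta=0$. Then $Z\ge0$ has finite moments of all orders and unbounded support. If $\theta_j\uparrow\theta_c$ and $A(\theta_j)/M_j\to0$, where $M_j=\infty$ is allowed, then
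$$
K_E(\infty)/A(\theta_j)\longrightarrow Z
$$
in law and with all moments.
\end{thm}

In particular the coefficient of variation of the event size has a finite positive limit, although the mean size diverges. The volatility persists at the macroscopic scale.

\begin{cor}\label{macro}
There are disjoint closed intervals $I_1,I_2\subset(0,1)$ and ratios $\theta(M)$, with $\theta_c-\theta(M)$ of order $1/\log^2M$, such that
$$
\liminf_{M\to\infty}\PP\big[K_E(\infty)/N_E\in I_i\big]>0,\qquad i=1,2 .
$$
\end{cor}

\subsection{Probabilistic preliminaries.}\label{prelim}
This subsection and the next apply to any array, with or without drive. We use the random time change construction \cite[Chapter 6]{EK}.

A {\it channel} of a neuron in population $x$ is a pair $(Q',x')$ with $x'=x$ or $x'\sim x$. Let $p$, $\tau$ and $S$ be its connection probability, mean delay and mean kick size. We attach three independent processes to it: the partial sums $\mathcal B(n)$ of Bernoulli$(p)$ variables, a unit Poisson process $\Pi(u)$, and the partial sums $\mathcal S(n)$ of the rounded kick sizes. The number of its kicks that have taken effect is
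$$
\mathcal N(t)=\Pi(\Theta(t)),\qquad
\Theta(t)=\frac1\tau\int_0^t\big(\mathcal B(K^{x'}_{Q'}(s))-\mathcal N(s)\big)\,ds .
$$
The drive uses one more unit Poisson process, run at speed $\lambda^Q$.

Let $U_i(t)$ be the signed sum of all kicks that have taken effect at neuron $i$, including those that arrive after it has fired. Neuron $i$ fires at the first time $t$ such that
\begin{equation}\label{fire}
U_i(t)\ge\ell_i\qquad\text{or}\qquad U_i(t)-\min_{s\le t}U_i(s)\ge M+M_r .
\end{equation}

Let $Y_x$ be the least integer $y\ge1$ with the following two properties. First, all processes attached to any neuron $i$ of population $x$ satisfy, for all $n$ and $u$,
\begin{gather*}
|\mathcal B(n)-pn|\le(y+\ell_i+pn)^{2/3},\qquad |\Pi(u)-u|\le(y+\ell_i+u)^{2/3},\\
|\mathcal S(n)-Sn|\le(y+\ell_i+n)^{2/3}.
\end{gather*}
Second, for each $Q$ and each $\ell\le M$, the number of type $Q$ neurons in $x$ of depth at most $\ell$ is within $(y+\ell)^{2/3}$ of $n_Q\ell$.

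Write $\phi^*(t)=\sup_{s\le t}\phi(s)$, taken componentwise for vectors. Put $g=(n_E\lambda^E,n_I\lambda^I)$ and
\begin{gather*}
D^x(t)=gt+\Omega X^x(t)+\rho\,\Omega_\eta\sum_{x'\sim x}X^{x'}(t),\\
G^x=(D^x)^*-D^x,\qquad e^x=K^x-(D^x)^*,\\
m_x=\rho\sum_{x'\sim x}|K^{x'}|,\qquad L_x(t)=Y_x+|K^x(t)|+m_x(t)+|g|t .
\end{gather*}
The quantity $D^x_Q/n_Q$ is the mean displacement of a type $Q$ neuron. We call $G^x$ the {\it gap} and $e^x$ the {\it error}.

\begin{lem}\label{noise}
\begin{itemize}
\item[(i)] The $Y_x$ are independent, and $\PP[Y_x>y]\le C\exp(-y^{1/3}/C)$.
\item[(ii)] At all times,
$$
\min\{(D^x_Q)^*,N_Q\}-CL_x^{2/3}\le K^x_Q\le(D^x_Q)^*+(-D^x_Q)^*+CL_x^{2/3}.
$$
\item[(iii)] There is a constant $C_*$ such that $|e^x|\le CL_x^{2/3}$ whenever $L_x\le M/C_*$.
\end{itemize}
\end{lem}

\begin{proof}
Put $v=y+\ell_i$. Apply the maximal form of Bernstein's inequality on dyadic ranges of $v+pn$, $v+u$ and $v+n$. Each of the three bounds then fails with probability at most
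$$
C\sum_{j\ge0}\exp\big(-(2^jv)^{1/3}/C\big)\le C\exp(-v^{1/3}/C).
$$
The same estimate, with $v=y+\ell$, holds for the binomial or Poisson number of neurons of depth at most $\ell$. The expected number of neurons at each depth is bounded, so summing over depths gives (i).

Fix $t$, let $L=L_x(t)$, and consider a channel of neuron $i$ on $[0,t]$. Write $K$ and $X$ for the components belonging to its source. Then $pK\le L$, so $\mathcal N\le\mathcal B(K)\le C(L+\ell_i)$. The bound on $\Pi$ now gives $\Theta\le C(L+\ell_i)$. Moreover
$$
\tau(\Theta-pX)'=-(\Theta-pX)+\big(\mathcal B(K)-pK\big)-\big(\Pi(\Theta)-\Theta\big).
$$
Hence $\Theta-pX$, $\mathcal N-pX$ and $\mathcal S(\mathcal N)-SpX$ are all at most $C(L+\ell_i)^{2/3}$ in absolute value. Summing over the channels and the drive,
$$
\sup_{s\le t}\big|U_i(s)-D^x_Q(s)/n_Q\big|\le C(L+\ell_i)^{2/3}.
$$

Also $|D^x|\le CL$ on $[0,t]$. So the first condition in \eqref{fire} has been met by every neuron of depth at most $(D^x_Q)^*/n_Q-CL^{2/3}$, and by none of depth greater than $(D^x_Q)^*/n_Q+CL^{2/3}$. Counting these neurons gives the lower bound in (ii). If no type $Q$ neuron has met the second condition, it also gives $K^x_Q\le(D^x_Q)^*+CL^{2/3}$.

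If one has met the second condition, then
$$
n_QM\le(D^x_Q)^*+(-D^x_Q)^*+C(L+M)^{2/3}.
$$
This forces $M\le CL$, and the upper bound in (ii) follows from $K^x_Q\le N_Q+1$. When $L\le M/C_*$ with $C_*$ large, this case cannot occur and $(D^x_Q)^*\le N_Q$. This proves (iii).
\end{proof}

The two gaps are ordered. If $g_I\ge(d/b)g_E$, and in particular without drive, the function
$$
D^x_I-\frac db D^x_E=\Big(g_I-\frac dbg_E\Big)t+\Big(c-\frac{ad}b\Big)\Big(X^x_E+\rho\sum_{x'\sim x}X^{x'}_E\Big)
$$
is nondecreasing. So $D^x_I(s)-D^x_I(t)\le(d/b)(D^x_E(s)-D^x_E(t))$ for $s\le t$, which gives
\begin{equation}\label{gaps}
0\le G^x_I\le(d/b)\,G^x_E .
\end{equation}

For lower bounds we force a strong start. Given a large integer $k$, call an excitatory neuron of population $0$ {\it eager} if the following hold:
\begin{itemize}
\item it has depth $1$ and is a target of the seed;
\item the Poisson process of the channel carrying the seed has a point in $[0,1]$;
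\item the Poisson processes of its inhibitory channels have no point in $[0,k^2]$.
\end{itemize}
The number of eager neurons is binomial or Poisson, and its mean has a positive limit as $M\to\infty$. So it equals $k$ with probability at least some $p_k>0$ for all large $M$. Let $\PP_k$ be the law conditioned on this event. Let $\chi(t)\le k$ be the number of eager neurons that have fired by time $t$, and define $Y'$ like $Y_0$, using only the other neurons.

Under $\PP_k$ the other neurons are still independent, and the conditioning increases probabilities for each of them by a factor of at most $2$. Their expected number up to depth $\ell$ is $n_Q\ell+O(1+k\ell/M)$. So the proof of Lemma \ref{noise} applies when $M$ is large given $k$. It yields a constant $y_0$, independent of $k$, with $\PP_k[Y'\le y_0]\ge1/2$. Parts (ii) and (iii) hold in population $0$ with $Y'$ in place of $Y_0$ and $K^0_E-\chi$ in place of $K^0_E$. Finally,
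\begin{equation}\label{eager}
\chi(t)=k\text{ for }t\ge1,\quad\text{provided }|K^x(1)|<k^2\text{ for all }x .
\end{equation}
Indeed, by time $1$ each eager neuron has then received the kick of the seed and no inhibitory kick.

\subsection{Deterministic estimates.}
Let $K\ge0$ be a nondecreasing, right-continuous path in $\mathbb R^2$ on a time interval starting at $0$. Define $X$ by \eqref{filter} and put $F=\Omega X$. Given a nondecreasing function $y(t)\ge1$, we call $K$ {\it admissible} if
$$
|K(t)-F^*(t)|\le\eps(t):=y(t)+C_0|K(t)|^{2/3}.
$$
Here $C_0$ is a fixed constant. It is chosen so that, by Lemma \ref{noise}(iii), $K^x$ is admissible with
\begin{equation}\label{input}
y(t)=C\big(Y_x+m_x(t)+|g|t\big)
\end{equation}
as long as $L_x\le M/C_*$. We may take the first spike of $x$ as the origin of time. Under $\PP_k$, we replace $Y_0$ by $Y'+k$.

Call $T$ a {\it record time} if $F_E(T)=F^*_E(T)$. We have $K_E\le F_E^*+\eps$ and $K_I\le cK_E+\eps$. Absorbing the term $|K|^{2/3}$, we get
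\begin{equation}\label{KX}
|K(t)|\le C\big(F_E^*(t)+y(t)\big)\le C\big(|X(T)|+y(t)\big),
\end{equation}
where $T$ is the last record time up to $t$. Taking right derivatives, we can write
$$
X'=JX+f,\qquad f=B(K-F).
$$
The next lemma says that this is a linear equation with small forcing, up to any record time.

\begin{lem}\label{linear}
Let $K$ be admissible and let $T$ be a record time.
\begin{itemize}
\item[(a)] We have $|f|\le C\eps(T)$ on $[0,T]$.
\item[(b)] If $\theta\ge\theta_1$, there is $t_0\in[0,T]$ such that $|K(t_0)|\le Cy(t_0)$ and $|f(t)|\le C\eps(\min\{t+1,T\})$ on $[t_0,T]$.
\item[(c)] Let $\theta\ge\theta_1$ and $t_1\in[t_0,T]$. Suppose $|X(t_1)|\le y_1$ and $y(t_1+u)\le y_1e^{5\gamma u/4}$ for $0\le u\le T-t_1$. Then $|K(t_1+u)|\le Cy_1e^{5\gamma u/4}$ for these $u$.
\end{itemize}
\end{lem}

The proof is in Appendix A. It is the place where the assumption $\tau_I\ge\tau_E$ is essential.

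\begin{pro}\label{gain}
Let $K$ be admissible.
\begin{itemize}
\item[(a)] If $\theta<\theta_c$ and $y(t)=y$ is constant, then $|K(t)|\le CAy$.
\item[(b)] If $\theta\ge\theta_1$, $0<\mu\le\gamma/4$ and $y(t)\le ye^{(\gamma+\mu)t}$, then $|K(t)|\le C\mu^{-2}ye^{(\gamma+\mu)t}$.
\end{itemize}
\end{pro}

\begin{proof}
By \eqref{KX} it suffices to bound $X$ at a record time $T$.

(a) First let $\theta\le\theta_1$, so that $\pi/\omega\le C$. With $u=\min\{T,\pi/\omega\}$,
$$
X(T)=e^{uJ}X(T-u)+\int_0^ue^{sJ}f(T-s)\,ds .
$$
By \eqref{exp2} the first term has nonpositive components, while $X(T)\ge0$. Lemma \ref{linear}(a) gives $|X(T)|\le C\eps(T)$. With \eqref{KX} we get $|K(T)|\le C(y+|K(T)|^{2/3})$, and so $|K(T)|\le Cy$.

Now let $\theta\ge\theta_1$. Let $R$ be a large constant, and let $t_1$ be the first time at which $|X|=Ry$. We may assume $T\ge t_1$. For large $R$ we have $t_1\ge t_0$, and Lemma \ref{linear}(b),(c) give
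\begin{equation}\label{force}
|f(t_1+u)|\le CR^{2/3}y\,e^{5\gamma u/6},\qquad0\le u\le T-t_1 .
\end{equation}
This bound is also valid for $\theta=\theta_c$. By \eqref{exp1},
$$
\big|e^{-uJ}X(t_1+u)-X(t_1)\big|=\Big|\int_0^ue^{-sJ}f(t_1+s)\,ds\Big|\le CR^{2/3}y\le Ry/2
$$
once $R$ is fixed large enough. So the components of $e^{-uJ}X(t_1+u)$ have a positive sum. At $u=\pi/\omega$ this vector would be $-X(t_1+u)/A\le0$. Therefore
\begin{equation}\label{duration}
T<t_1+\pi/\omega ,
\end{equation}
and \eqref{exp2} gives $|X(T)|\le CAy$.

(b) Apply Lemma \ref{linear}(c) with $t_1=t_0$ and $y_1=Cye^{(\gamma+\mu)t_0}$. Then $|K(t_0+u)|^{2/3}\le Cy_1e^{5\gamma u/6}$, so $|f(t_0+u)|\le Cy_1e^{(\gamma+\mu)u}$. By \eqref{exp1} and variation of constants, with $u=T-t_0$,
$$
|X(T)|\le Cy_1e^{(\gamma+\mu)u}\Big((1+u)e^{-\mu u}+\int_0^u(1+s)e^{-\mu s}ds\Big)\le C\mu^{-2}ye^{(\gamma+\mu)T}.\qedhere
$$
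\end{proof}

With $y$ as in \eqref{input}, both bounds hold for $K^x$ at all times, even if $M$ is finite. Indeed, they hold until $L_x$ exceeds $M/C_*$. At that moment the bound is at least $M/C$, and afterwards we use $|K^x|\le N_E+N_I+1\le CM$.

\subsection{Proof of main results.}

\begin{proof}[Proof of Theorem \ref{threshold}]
Proposition \ref{gain}(a) gives $|K(\infty)|\le CAY_0$, so (a) follows from Lemma \ref{noise}(i).

For (b), put $q=b\theta/(\theta\gamma+1+d)$. Then $(1,-q)$ is a left eigenvector of $J$ for $\gamma$, and $q/\theta<b/d$. Also $cq=\theta\gamma'+1+d>d$, where $\gamma'>0$ is the other eigenvalue. Let $w=X_E-qX_I$. Since $X'=JX+B(G+e)$, inequality \eqref{gaps} gives
\begin{equation}\label{super}
w'\ge\gamma w+e_E-(q/\theta)e_I .
\end{equation}

Work under $\PP_k$ on the event $Y'\le y_0$, with $k$ a large constant. Proposition \ref{gain}(b) gives $L(t)\le Cke^{5\gamma t/4}$, so \eqref{eager} applies. Suppose that
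\begin{equation}\label{errors}
e_E\ge\chi-CL^{2/3},\qquad e_I\le CL^{2/3}
\end{equation}
on $[0,t]$, where $t\ge2$. Integrating \eqref{super},
\begin{equation}\label{wlower}
e^{-\gamma t}w(t)\ge k\int_1^te^{-\gamma s}ds-Ck^{2/3}\int_0^\infty e^{-\gamma s/6}ds\ge k/C .
\end{equation}
If $M=\infty$, then \eqref{errors} always holds, and $K_E\ge w\to\infty$.

Let $M$ be finite and large, and let $t_*$ be the first time at which $D_E^*=N_E$. On $[0,2]$ we have $L\le Ck\le M/C_*$, so \eqref{errors} holds there and $t_*>2$. The first inequality in \eqref{errors} holds up to $t_*$ by Lemma \ref{noise}(ii).

Since $cq>d$, the inequality $w\ge0$ implies $D_I\ge0$. So as long as $w\ge0$ on $[2,t]$, we have $(-D_I)^*(t)\le Ck\le M^{2/3}$. The second inequality in \eqref{errors} then follows from Lemma \ref{noise}(iii) if $L\le M/C_*$, and from Lemma \ref{noise}(ii) otherwise. By continuity of $w$, \eqref{wlower} holds on all of $[2,t_*)$.

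As $w\le N_E+1$, the time $t_*$ is finite. Lemma \ref{noise}(ii) now gives $K_E(t_*)\ge N_E-CM^{2/3}$. The event on which we worked has probability at least $p_k/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{law}]
{\it Step 1: the critical system.} If $K$ is bounded, then $z=0$. Otherwise the record times are unbounded by \eqref{KX}. Then \eqref{force} and \eqref{exp1} show that $z$ exists, and that
$$
X(t)=e^{tJ}z+O(e^{5\gamma t/6}).
$$
At $\theta_c$ we have $J-\gamma\Id=\mathbf v\,(1,-q)$, where the column vector $\mathbf v=(a-1-\gamma,\,c/\theta_c)$ has positive entries. It satisfies $(1,-q)\mathbf v=0$ and $(a,-b)\mathbf v=(1+\gamma)(a-1-\gamma)>0$. Thus
$$
e^{tJ}z=e^{\gamma t}\big(z+t(z_E-qz_I)\mathbf v\big),
$$
and $\beta$ is a fixed positive multiple of $z_E-qz_I$. Since $X\ge0$, we have $\beta\ge0$. If $\beta=0$, then $z$ is a nonnegative multiple of $\mathbf v$.

Under $\PP_k$ and on $Y'\le y_0$, inequality \eqref{wlower} gives $\beta\ge k/C$. It also shows that the time $t_1$ in \eqref{force}, with $y=Ck$, is at most $C$. Hence $|z|\le Ck$ and $Z\ge k/C$. This has positive probability for every large $k$, so $Z$ has unbounded support.

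{\it Step 2: coupling.} The first $n$ spikes involve only neurons of depth at most $Cn$. The numbers of these neurons converge in law as $M\to\infty$. Given them, the process up to the $n$th spike is a finite Markov chain whose rates are continuous in $\theta$. So the times and types of the first $n$ spikes converge in law to those of the critical system. Here a spike that never occurs is given the time $\infty$, regarded as an isolated point.

The variables $Y_0$ are tight. By Skorokhod's theorem, along a subsequence we may assume that the spike sequences converge almost surely and that the $Y_0$ stay bounded. Then $X_j\to X$ locally uniformly. Since $A_j/M_j\to0$, Proposition \ref{gain}(a) shows that $K_j$ is admissible for all time when $j$ is large, with a constant $y$ independent of $j$. In the rest of the proof, implied constants may depend on the sample point.

If the critical system has finitely many spikes, then $K_j(\infty)$ is eventually constant and $Z=0$, so there is nothing to prove. Assume it has infinitely many. Let $T_j$ be the last record time of $K_j$. Then $T_j\to\infty$, and $T_j\le\pi/\omega_j+O(1)$ by \eqref{duration}. By \eqref{force}, $|f_j(t)|=O(e^{5\gamma_jt/6})$ on $[0,T_j]$. Put $z_j=e^{-T_jJ_j}X_j(T_j)$. By \eqref{exp1}, $z_j\to z$ and
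\begin{equation}\label{approx}
X_j(t)=e^{tJ_j}z_j+O(e^{5\gamma_jt/6}),\qquad0\le t\le T_j .
\end{equation}
The error here is $o(A_j)$. Also $K_{E,j}(\infty)=F_{E,j}(T_j)+o(A_j)$.

{\it Step 3: the last record.} We drop the index $j$ from $\gamma$, $\omega$, $A$ and $F$. Define $\alpha_j,\beta_j$ from $z_j$ and $J_j$ as in the theorem, and let
$$
\varphi_j(t)=(a,-b)e^{tJ_j}z_j=e^{\gamma t}\Big(\alpha_j\cos\omega t+\beta_j\frac{\sin\omega t}{\omega}\Big).
$$
Then $F_E=\varphi_j+o(A)$ on $[0,T_j]$. Locally uniformly in $u$,
$$
A^{-1}\varphi_j(\pi/\omega+u)\longrightarrow\psi(u):=-e^{\gamma u}(\alpha+\beta u).
$$

Suppose $\beta>0$. Then $\psi$ has its maximum $Z$ at $u_*=-\alpha/\beta-1/\gamma$. Since $T_j$ is the last record time, the right derivative of $F_E$ at $T_j$ is nonpositive. This derivative equals $\varphi_j'(T_j)+O(e^{5\gamma T_j/6})$. Hence
$$
(\gamma\alpha_j+\beta_j)\cos\omega T_j+(\gamma\beta_j-\omega^2\alpha_j)\frac{\sin\omega T_j}{\omega}\le o(1).
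$$
On $[0,\pi/\omega]$ we have $\omega^{-1}\sin\omega t\ge\frac2\pi\min\{t,\pi/\omega-t\}$. As $T_j\to\infty$, it follows that $T_j-\pi/\omega$ is bounded, and that each of its limit points $u$ satisfies $u\ge u_*$. Since $F_E(T_j)$ is the maximum of $F_E$, we have $\psi(u)\ge\psi(u')$ for all $u'<u$. Thus $F_E(T_j)/A\to\psi(u_*)=Z$.

Suppose $\beta=0$. If $z=0$, then $\varphi_j(T_j)=o(A)$ by \eqref{exp2}. Otherwise $z$ has positive entries and $\alpha>0$. Then $T_j<\pi/\omega$ for large $j$, since \eqref{approx} would make $X_j(\pi/\omega)$ negative. The cosine is nonpositive on the second half of $[0,\pi/\omega]$, so
$$
\varphi_j(T_j)\le\alpha_jA^{1/2}+CA|\beta_j|=o(A).
$$
In both cases $F_E(T_j)/A\to0=Z$.

Every subsequence has a further subsequence with this limit, which proves convergence in law. Theorem \ref{threshold}(a) gives finiteness and convergence of the moments.
\end{proof}

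\begin{proof}[Proof of Corollary \ref{macro}]
Choose points $s_1>0$ and $s_2>4s_1$ in the support of $Z$. By Theorem \ref{law} there are $p,\delta_0>0$ such that
\begin{equation}\label{two}
\PP\big[K_E(\infty)/A\in[s_i/2,2s_i]\big]\ge p,\qquad i=1,2,
\end{equation}
whenever $0<\theta_c-\theta\le\delta_0$ and $A\le\delta_0M$. Otherwise we could extract a sequence contradicting that theorem. Fix a small $\delta>0$ and choose $\theta(M)$ with $A(\theta(M))=\delta N_E$. Take $I_i=[\delta s_i/2,2\delta s_i]$ and use \eqref{Aasym}.
\end{proof}

\section{Validity of the mean-field firing rate}

We now switch on the drive in one population with $M=\infty$. This describes a large population over times that are long compared with the delays but short compared with the time needed to cross the voltage range. The reduced linear model of \cite[Section 5.1]{LX} predicts the vector of total firing rates $(\Id-\Omega)^{-1}g$. Its equilibrium under the dynamics $J$ is unstable for $\theta>\theta_H$. Nevertheless, the prediction remains exact up to $\theta_c$.

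\begin{thm}\label{rate}
Let $\Lambda=\{0\}$ and $M=\infty$. Assume $g_E>0$ and
$$
\frac db\le\frac{g_I}{g_E}<\frac{1+d}b .
$$
\begin{itemize}
\item[(a)] If $\theta<\theta_c$, then almost surely $K(t)=t\,(\Id-\Omega)^{-1}g+O(t^{2/3})$ as $t\to\infty$.
\item[(b)] If $\theta\ge\theta_c$, then with positive probability $\liminf_{t\to\infty}e^{-\gamma t}K_E(t)>0$.
\end{itemize}
\end{thm}

The parameters of \cite{LX}, with $\lambda^E=\lambda^I$, satisfy the condition on $g$.

\begin{proof}
The drive adds a term $O(t)$ to the right side of \eqref{super}. This changes \eqref{wlower} by $O(1)$, so (b) follows as in Theorem \ref{threshold}.

In the proof of (a), constants may depend on $\theta$. Fix a horizon $\bar t$, and let $\eps=CL(\bar t)^{2/3}$, which bounds $|e|$ on $[0,\bar t]$. Put $h=K-X\ge0$. Then
$$
(\Id-\Omega)K=gt-\Omega h+G+e .
$$
By \eqref{gaps}, it suffices to prove $|h|+G_E\le C\eps$ on $[0,\bar t]$. Indeed, this first gives $L(\bar t)\le C(Y_0+\bar t)$, and then the stated error. We use two observations about times in $[0,\bar t]$.

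First, suppose $G_E(s)=0$, so that also $G_I(s)=0$. Then $u\mapsto K(s+u)-X(s)$ is admissible for $u\le u_0$, with constant $y=C(|h(s)|+u_0+\eps)$. The associated solution of \eqref{filter} is $X(s+u)-X(s)$, and $X'=Bh$. So Proposition \ref{gain}(a) gives
\begin{equation}\label{restart}
\sup_{u\le u_0}|h(s+u)|+\int_0^{u_0}|h(s+u)|\,du\le C\big(|h(s)|+u_0+\eps\big).
\end{equation}

Second, suppose $D_E^*$ is constant on $[s,t]$. Then $K_E$ increases there by at most $2\eps$, and $X_E$ by at most $h_E(s)+2\eps$. So in any unit of time within $[s,t]$, $K_I$ increases by at most $g_I+c(h_E(s)+2\eps)+2\eps$. Since $h_I$ decays at rate $1/\theta$ between spikes,
\begin{equation}\label{silent}
|h(t)|\le C\big(|h(s)|+\eps\big).
\end{equation}

Let $s$ be a zero of $G_E$ with $s+u_0\le\bar t$. By \eqref{restart}, some $s'\in[s+u_0/2,s+u_0]$ has $|h(s')|\le C(|h(s)|+u_0+\eps)/u_0$. Let $s''$ be the first zero of $G_E$ in $[s',\bar t]$, if there is one. If $u_0$ is a large enough constant, \eqref{silent} gives $|h(s'')|\le|h(s)|/2+C\eps$. Iterating from $s=0$, we find $|h|\le C\eps$ at all the resulting zeros. Then \eqref{restart} and \eqref{silent} extend this bound to $[0,\bar t]$.

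Finally fix $t\le\bar t$. Let $s$ and $t'$ be the last zeros of $G_E$ and $G_I$ in $[0,t]$, so that $s\le t'$. On $[s,t]$, $X_E$ increases by at most $C\eps$. On $[s,t']$, the increments of $X_I$, $K_I$ and $D_I$ agree up to $C\eps$. Hence
$$
(1+d)\big(X_I(t')-X_I(s)\big)\le g_I(t-s)+C\eps .
$$
On $[t',t]$, $X_I$ increases by at most $h_I(t')+2\eps\le C\eps$. Therefore
$$
G_E(t)=D_E(s)-D_E(t)\le\Big(\frac{bg_I}{1+d}-g_E\Big)(t-s)+C\eps\le C\eps .\qedhere
$$
\end{proof}

\section{Spatial range of a multiple firing event}

\subsection{Statement of results.}
We return to the undriven model, now on an array. We say that population $x$ {\it fires} if $K^x(\infty)\ne0$. The constants below are independent of $\Lambda$, $\rho$ and $\eta\in[0,1]$.

\begin{thm}\label{local}
Let $\Lambda\subset\ZZ^2$ be any array, and let $\theta<\theta_c$ and $\rho A\le1/C$. Then the total number of spikes is almost surely finite, and uniformly in $M\le\infty$,
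$$
\PP[x\text{ fires}]\le C(C\rho A)^{|x|/2}.
$$
If moreover $M\ge CA$, then the Pearson correlation coefficient of $K^0_E(\infty)$ and $K^x_E(\infty)$, whenever defined, is at most $C(C\rho A)^{|x|/8}$ in absolute value.
\end{thm}

\begin{thm}\label{travel}
Let $\Lambda=\ZZ\times\{0\}$ or $\ZZ^2$, and let $M=\infty$. Suppose $\rho\le1/C$ and
$$
\theta_c-\frac1{C\log^2\rho}\le\theta\le\bar\theta .
$$
Then there is $v>0$ such that the following holds with positive probability: for all large $t$, some population $x$ with $|x|\ge vt$ has $K^x_E(t)\ge e^{\gamma t/2}$.
\end{thm}

By \eqref{Aasym}, for small $\rho$ Theorem \ref{local} applies whenever $\theta\le\theta_c-C/\log^2\rho$. The two theorems therefore determine the order of the shift of the threshold. It is much larger than the shift $O(\rho)$ of the eigenvalue collision for spatially uniform activity.

Theorem \ref{travel} also has a consequence for finite populations. The first $n$ spikes converge in law as $M\to\infty$, by the argument in Step 2 of the proof of Theorem \ref{law}. So for these $\rho$ and $\theta$ there is $p>0$ such that, for every distance, the event reaches that distance with probability at least $p$ when $M$ is large enough.

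\subsection{Mechanism of correlation decay.}
Let $\sigma_x$ be the time of the first spike in population $x$, and let $\bar S$ be the largest possible kick. For $x\ne0$, let $\nu_x$ be the least $n$ such that some neuron $i$ of $x$ satisfies $\bar S\sum\mathcal B(n)\ge\ell_i$. The sum runs over the excitatory channels of $i$ that come from neighboring populations. Only these channels can raise a potential before $\sigma_x$, so
\begin{equation}\label{ignite}
m_x(\sigma_x-)\ge\rho\nu_x\qquad\text{if }x\text{ fires}.
\end{equation}

For $n\le u/\rho$, the sum is binomial with mean at most $4u$. So for $u\le1$,
$$
\PP[\rho\nu_x\le u]\le C\sum_{\ell\ge1}\frac{(4u)^{\lceil\ell/\bar S\rceil}}{\lceil\ell/\bar S\rceil!}\le Cu .
$$
The variables $\Xi_x=Y_x(1+1/(\rho\nu_x))$, $x\ne0$, are independent of each other and of $Y_0$. By H\"older's inequality, $\EE\,\Xi_x^{1/2}\le C$.

We use Proposition \ref{gain} in two cases:
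\begin{itemize}
\item $r=0$ and $\Gamma=CA$, if $\theta<\theta_c$;
\item $r=\gamma+\mu$ and $\Gamma=C\mu^{-2}$, if $\theta\ge\theta_1$ and $0<\mu\le\gamma/4$.
\end{itemize}
For a nearest-neighbor walk $\mathfrak w$ of length $|\mathfrak w|$, let $\Xi(\mathfrak w)$ be the product of $\Xi_{x'}$ over the distinct sites $x'\ne0$ that it visits. Define
$$
H_x=\sup_{\mathfrak w:\,x\to0}(\rho\Gamma)^{|\mathfrak w|}\,\Xi(\mathfrak w).
$$

\begin{lem}\label{walk}
In both cases, if $\rho\Gamma<1$, then $|K^x(t)|\le\Gamma Y_0H_xe^{rt}$. If $x\ne0$ fires, then $4Y_0H_xe^{r\sigma_x}\ge1$.
\end{lem}

\begin{proof}
Let $W_x(t)=\sup_{s\le t}e^{-rs}|K^x(s)|$ and $V_x=\max_{x'\sim x}W_{x'}$. For $s\in[\sigma_x,t]$,
$$
Y_x+m_x(s)\le\big(Y_xe^{-r\sigma_x}+4\rho V_x(t)\big)e^{rs}.
$$
Apply Proposition \ref{gain} from time $\sigma_x$. With a large enough constant in $\Gamma$, it gives
\begin{equation}\label{step}
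W_x(t)\le\tfrac14\Gamma\max\big\{Y_xe^{-r\sigma_x},\ \rho V_x(t)\big\}.
\end{equation}
For $x\ne0$, \eqref{ignite} gives
\begin{equation}\label{step2}
Y_xe^{-r\sigma_x}\le4\rho\,\Xi_xV_x(\sigma_x-).
\end{equation}

Start from a pair $(x,t)$ with $W_x(t)>0$ and iterate these inequalities. Each step moves to a neighbor with positive $W$, never increases the time, and costs a factor $\rho\Gamma$. A step that uses \eqref{step2} at $x'$ costs an additional factor $\Xi_{x'}$. After it the time precedes $\sigma_{x'}$, so $x'$ is not visited again.

Only finitely many populations have fired by time $t$, and $\rho\Gamma<1$. Hence the iteration must stop. It can stop only at the origin, through the first term of \eqref{step}, at a cost of at most $\Gamma Y_0$. This proves the first claim. The second follows by starting the iteration from \eqref{step2}.
\end{proof}

There are at most $4^n$ walks of length $n$ from a given site. So if $\rho\Gamma$ is small enough,
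\begin{equation}\label{frac}
\EE H_x^{1/2}\le\sum_{n\ge|x|}4^nC^n(\rho\Gamma)^{n/2}\le2(C\rho\Gamma)^{|x|/2}.
\end{equation}
In particular $\sum_xH_x<\infty$ almost surely, and spikes do not accumulate in finite time.

\begin{proof}[Proof of Theorem \ref{local}]
Take $r=0$. Lemma \ref{walk} and \eqref{frac} show that the total number of spikes is finite. With Markov's inequality they also give
$$
p_x:=\PP[x\text{ fires}]\le C(C\rho A)^{|x|/2}.
$$

We now write $K^x_E$ for $K^x_E(\infty)$. Iterating \eqref{step} alone gives $K^0_E\le CA\sum_x2^{-|x|}Y_x$, so $\|K_E^0\|_4\le CA$. For $x\ne0$ we have $p_x\le1/2$, and hence $\EE(K^x_E)^2\le2\operatorname{Var}K^x_E$. By H\"older's inequality,
$$
|\operatorname{cov}(K^0_E,K^x_E)|\le\|K^0_E-\EE K^0_E\|_4\;p_x^{1/4}\,\|K^x_E\|_2\le CA\,p_x^{1/4}(\operatorname{Var}K^x_E)^{1/2}.
$$

It remains to show that $\operatorname{Var}K^0_E\ge A^2/C$. For an isolated population there are two sets, at distance at least $A/C$ from each other, in each of which $K_E(\infty)$ lies with probability at least $1/C$. Near $\theta_c$ this is \eqref{two}. Away from $\theta_c$ we have $A\le C$, and we take the sets $\{1\}$ and $[2,\infty)$. In the array, population $0$ evolves exactly as if isolated unless one of its neighbors fires. That has probability at most $C(\rho A)^{1/2}$, so the same two sets give the variance bound.
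\end{proof}

\subsection{Mechanism of propagation.}
For $\theta<\theta_c$ the matrix $J$ has no real eigenvalue. An exponential weight in space increases the effective coupling and makes the eigenvalues real. We can then use an inequality like \eqref{super}. Lemma \ref{walk} shows that the event moves too slowly for the weight to account for the resulting growth.

\begin{proof}[Proof of Theorem \ref{travel}]
{\it Step 1: the weighted system.} Let $\zeta=\delta/\log^2\rho$, where the small constant $\delta$ is chosen in Step 2. Write $x_1$ for the first coordinate of $x$. For small $\rho$, define $\kappa>0$ by
$$
\rho\sum_{x\sim0}e^{\kappa x_1}=\zeta .
$$
Then $\rho e^\kappa\le\zeta$ and $\kappa\le\log(1/\rho)$. The vector $\hat X=\sum_xe^{\kappa x_1}X^x$ is a finite sum at each time, and it satisfies
$$
\hat X'=J_\zeta\hat X+B\sum_xe^{\kappa x_1}(G^x+e^x),\qquad J_\zeta=J+\zeta B\Omega_\eta .
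$$

Passing from $J$ to $J_\zeta$ multiplies $a,c$ by $1+\zeta$ and $b,d$ by $1+\eta\zeta$. For $\theta\ge\theta_1$ this increases the trace, because $d/\theta<a-1$. Let $\mathcal D_\zeta$ be the corresponding value of $\mathcal D$. For $\theta\ge\theta_c$ we have $bc/\theta\le\Sigma^2$ and $\Sigma<a-1$. So at $\zeta=0$,
\begin{align*}
\partial_\zeta\mathcal D_\zeta&=\Sigma\Big(a+\frac{\eta d}\theta\Big)-(1+\eta)\frac{bc}\theta\\
&\ge\Sigma\Big((1-\eta)(a-\Sigma)+\eta\Big(1-\frac1\theta\Big)\Big)\ge\frac1C .
\end{align*}
By continuity, a similar bound holds for small $\zeta$ and for $\theta$ slightly below $\theta_c$.

We take the constant in the theorem so large that $\theta_c-\theta$ is at most a small multiple of $\zeta$. Then $\mathcal D_\zeta\ge\max\{\mathcal D,0\}+\zeta/C$, and $J_\zeta$ has a real eigenvalue
$$
\gamma_\zeta\ge\gamma+\zeta/C .
$$
Its left eigenvector $(1,-q)$ satisfies
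$$
0<\frac q\theta=\frac{b(1+\eta\zeta)}{\theta\gamma_\zeta+1+d(1+\eta\zeta)}<\frac bd .
$$
By \eqref{gaps}, the function $w=\hat X_E-q\hat X_I$ obeys
\begin{equation}\label{super2}
w'\ge\gamma_\zeta w+\sum_xe^{\kappa x_1}\big(e^x_E-(q/\theta)e^x_I\big).
\end{equation}

{\it Step 2: upper bounds.} By Markov's inequality and the count of walks, there is a constant $C_1$ such that, with probability at least $1/2$, every walk from $0$ has $\Xi(\mathfrak w)\le C_1^{|\mathfrak w|}$. We work under $\PP_k$ on this event and on the independent event $Y'\le y_0$. This has positive probability for every large $k$.

On this event $Y_x\le C_1^{|x|}$ for $x\ne0$. For $C\sqrt\rho\le\mu\le\gamma/4$, Lemma \ref{walk}, with $Y_0$ replaced by $Y'+k$, gives
\begin{equation}\label{envelope}
|K^x(t)|\le Ck\mu^{-2}(C\rho/\mu^2)^{|x|}e^{(\gamma+\mu)t}.
\end{equation}
Take $\mu=C_2\sqrt\zeta$, where $C_2$ is large and independent of $\delta$. Since $\rho e^\kappa\le\zeta$,
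\begin{equation}\label{envelope2}
e^{\kappa|x|}\big(|K^x(t)|+m_x(t)\big)\le Ck\mu^{-2}e^{-2|x|}e^{(\gamma+\mu)t}.
\end{equation}
Note that $\kappa\mu\le C_2\sqrt\delta$. So we can fix $\delta$, and then take $\rho$ small, such that
\begin{equation}\label{slow}
2(\kappa+C_3)\mu+\mu\le\gamma/6,\qquad C_3:=2+\log C_1 .
\end{equation}

{\it Step 3: the errors.} Put $n(t)=n_0+2\mu t$. For $|x|>n(t)$ we use the trivial bound $|e^x|\le C(|K^x|+m_x)$. By \eqref{envelope2},
\begin{equation}\label{outer}
\sum_{|x|>n(t)}e^{\kappa|x|}\big(|e^x|+|K^x|\big)\le Ck\mu^{-2}e^{-n_0}e^{(\gamma-\mu)t}.
\end{equation}

There are at most $Ce^{n(t)}$ sites with $|x|\le n(t)$. At each of them,
$$
L_x\le C_1^{n(t)}+Ck\mu^{-2}e^{(\gamma+\mu)t}.
$$
Apply Lemma \ref{noise}(iii) and \eqref{slow}. These sites contribute at least
$$
\chi(t)-C(\rho,n_0)\,k^{2/3}e^{5\gamma t/6}
$$
to the sum in \eqref{super2}. For large $k$, \eqref{eager} applies by \eqref{envelope}. Integrating \eqref{super2}, we obtain for $t\ge2$
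$$
e^{-\gamma_\zeta t}w(t)\ge k/C-Ck\mu^{-3}e^{-n_0}-C(\rho,n_0)k^{2/3}.
$$
Choose first $n_0$ and then $k$ large. Since $w\le\hat X_E$, it follows that
\begin{equation}\label{mass}
\sum_xe^{\kappa x_1}K^x_E(t)\ge e^{(\gamma+\zeta/C)t},\qquad t\ge2 .
\end{equation}

{\it Step 4: locating the spikes.} Use \eqref{envelope} again, with $\mu_0=C\sqrt\rho$ in place of $\mu$, chosen so that the bound is summable in $x$. The sites with $x_1\le vt$ contribute $O(e^{(\gamma+\mu_0+\kappa v)t})$ to \eqref{mass}. For small $\rho$ we have $\mu_0\ll\zeta$, so this is negligible if $v>0$ is small. The sites with $|x|>n(t)$ are negligible by \eqref{outer}.

Hence for all large $t$, some site with $x_1>vt$ and $|x|\le n(t)$ satisfies
$$
K^x_E(t)\ge C^{-1}e^{\gamma t-(\kappa+1)n(t)}\ge e^{\gamma t/2},
$$
where the last inequality follows from \eqref{slow}.
\end{proof}

\section{Conclusion}

For an event started from uniform potentials, the size is governed by one number, the amplification $A$ over half a period of the excitatory-inhibitory oscillation. Its essential singularity at $\theta_c$ accounts for a strong sensitivity to synaptic delays. The randomness of the first few spikes is amplified together with the signal, so even large events remain volatile.

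In an array, the event is local when $\rho A$ is small. Volatility alone does not make it local. Just below $\theta_c$ an isolated population has finite and volatile events, yet in the infinite-population array these events can travel forever.

Our theorems concern the first passage of the neurons through the threshold. They do not describe the invariant measure of \cite{LX}, in which refractory neurons return and reshape the voltage profile between events. They also use one excitatory delay, whereas several examples in \cite{LX} use two. Finally, we have determined the order of the spatial threshold shift, but we have not shown that the change occurs at a single value of $\theta$.

\appendix
\section{Proof of Lemma \ref{linear}.}

\begin{proof}
Let $G=F^*-F$, so that $|f|\le|G|+\eps$. The argument for \eqref{gaps} gives $G_I\le(d/b)G_E$. Thus it suffices to bound $G_E$. Let $(s,t)\subset[0,T]$ be an {\it excursion}, that is, a maximal interval on which $G_E>0$. Since $T$ is a record time, $F_E(s)=F_E(t)=F_E^*(t)$.

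Write $\eps=\eps(t)$ and $h=K_E(s)-X_E(s)\ge0$. On $[s,t]$, $K_E$ increases by at most $2\eps$. So for $0\le u\le t-s$,
$$
X_E(s+u)-X_E(s)=h(1-e^{-u})+\xi(u),\qquad0\le\xi(u)\le2\eps .
$$
Since $K_I$ is nondecreasing, so is $v\mapsto e^{v/\theta}X_I'(s+v)$. Define
$$
R(u):=\frac{X_I(s+u)-X_I(s)}{1-e^{-u}}
=\frac{\int_0^uX_I'(s+v)\,dv}{\int_0^ue^{-v/\theta}dv}\cdot\frac{\int_0^ue^{-v/\theta}dv}{\int_0^ue^{-v}dv}.
$$
Because $\theta\ge1$, each factor is a weighted average over $[0,u]$ of a nonnegative nondecreasing function. Hence $R$ is nondecreasing. We have
\begin{equation}\label{excursion}
-G_E(s+u)=(1-e^{-u})\big(ah-bR(u)\big)+a\xi(u).
\end{equation}

At $u_1=t-s$ the left side vanishes, so $(1-e^{-u_1})(ah-bR(u_1))\ge-2a\eps$. For $u\le u_1$, monotonicity of $R$ gives
$$
(1-e^{-u})\big(ah-bR(u)\big)\ge(1-e^{-u})\big(ah-bR(u_1)\big)\ge-2a\eps .
$$
Thus $G_E\le2a\eps(t)$ on the excursion. This proves (a).

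Now suppose $\theta\ge\theta_1$ and $u_1\ge1$. By \eqref{excursion}, $|ah-bR(u)|\le C\eps$ on $[1/2,u_1]$. On the other hand, the second factor of $R$ gives
$$
R(1)\ge\frac{1+e^{-1/(2\theta)}}{1+e^{-1/2}}\,R(1/2)\ge(1+1/C)\,R(1/2).
$$
Therefore $R(1/2)$, $h$ and $R(u_1)$ are all at most $C\eps$, and so $|X(t)-X(s)|\le C\eps$. Integrating $X'=JX+f$ over $[t-1,t]$, we get $|JX(t)|\le C\eps$. Since $\det J=\Delta/\theta$, it follows that $|X(t)|\le C\eps(t)$. By \eqref{KX}, and absorbing $|K(t)|^{2/3}$, we obtain $|K(t)|\le Cy(t)$.

Let $t_0$ be the right endpoint of the last excursion in $[0,T]$ of length at least $1$. If there is none, let $t_0=0$, and note that $|K(0)|\le\eps(0)$ implies $|K(0)|\le Cy(0)$. Every excursion after $t_0$ has length less than $1$. This proves (b).

For (c), let $W=\sup_{0\le u\le T-t_1}e^{-5\gamma u/4}|K(t_1+u)|$, which is finite. By (b),
$$
|f(t_1+u)|\le C(y_1+W^{2/3})e^{5\gamma u/4}.
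$$
Variation of constants and \eqref{exp1} give the same bound for $|X(t_1+u)|$. Then \eqref{KX} gives $W\le C(y_1+W^{2/3})$. As $y_1\ge1$, we conclude that $W\le Cy_1$.
\end{proof}

\end{document}
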